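# Linked Urn Latent Dirichlet Allocation: an exact doubly sparse parallel sampler that keeps pace with collapsed Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collapsed Gibbs sampler is the reference method for Latent Dirichlet Allocation (LDA), but it changes one token at a time. Its usual parallel replacements either alter the posterior or store a dense matrix, and carry no guarantee of mixing as quickly. We present a sampler that avoids all three losses. It updates a random set of tokens from stale sparse counts, and uses Pólya urn draws to hold back the tokens that would make this incorrect. We prove that it is exact, doubly sparse, and of polylogarithmic expected depth per iteration from every state. Our main result is that, on every corpus, its relaxation time in sweeps is within a factor $1+\delta$ of that of the random-scan collapsed sampler, with a number of iterations per sweep depending only on $\delta$ and the priors. With logarithmically many iterations per sweep, a corresponding bound on Monte Carlo error holds however small the individual prior weights are. We also show that the worst-case cost of partial collapsing is a factor $1/\beta$, up to a logarithm.

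## 1 Introduction

Latent Dirichlet Allocation [1] describes a corpus of $N$ tokens by $K$ topics. Documents have Dirichlet-distributed topic proportions $\Theta$, topics have Dirichlet-distributed word probabilities $\Phi$, and each token $i$ has a topic indicator $z_i$. The task is to sample from the posterior $\pi$ of $z$. Table 1 collects the notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $N\ge2$ | Number of tokens | $m_{d,k}$ | Document-topic count |
| $K\ge2$ | Number of topics | $n_{k,v}$ | Topic-word count |
| $d(i)$, $v(i)$ | Document and word type of $i$ | $n_k$ | Topic total |
| $\alpha_k$, $\beta_v$ | Prior weights | $K^{(m)}_d$ | Number of topics used in document $d$ |
| $\beta_\bullet$ | $\sum_v\beta_v$ | $K^{(n)}_v$ | Number of topics used by word type $v$ |

*Table 1. Notation. A superscript $-i$ on a count excludes token $i$.*

The standard method is the fully collapsed Gibbs sampler [2], which is sequential. A replacement for large corpora should meet four requirements.

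1. It should be *exact*: its stationary distribution should be $\pi$.
2. It should be *massively parallel*.
3. It should be *doubly sparse*: apart from near-linear overhead, a sweep should cost $O\big[\sum_i\min\{K^{(m)}_{d(i)},K^{(n)}_{v(i)}\}\big]$.
4. It should need *no more sweeps* than the collapsed sampler.

Terenin, Magnusson, Jonsson and Draper [3] introduced double sparsity, and achieved a version of it in parallel by giving up exactness. They stress that cost per sweep is only part of the *effective complexity*, which also depends on the convergence rate, and they leave that rate open. The partially collapsed sampler of Magnusson et al. [4] meets the first two requirements. Its authors ask whether it mixes more slowly than the collapsed sampler, and by how much.

Our contribution is a sampler, Linked Urn LDA, that meets the first three requirements and meets the fourth up to a factor arbitrarily close to one. We assume nothing about the corpus, the number of topics, or how fast the collapsed sampler mixes. The same technique answers the question in [4] for random scans, up to a logarithmic factor.

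## 2 Previous Work

Yao et al. [5] showed how to use sparse counts in the collapsed sampler. Later work has followed several routes.

*Approximate Samplers.* Approximate distributed LDA [6] updates tokens from stale counts without correction. Pólya Urn LDA [3] replaces the Dirichlet draw of $\Phi$ by normalized Poisson counts. Its convergence theorem concerns a single conditional draw in a large-count limit. Metropolis-Hastings methods [7, 8] reduce the cost of an update, without a bound on the accompanying loss in mixing.

*Partially Collapsed Samplers.* Conditioning on $\Phi$ makes documents independent [4], but $\Phi$ is dense, and the evidence on mixing in [4] is empirical. For mixture models, Ascolani, Manildo and Zanella [9] prove that the marginal sampler dominates the conditional one. The difficulty here is the opposite inequality. Mixing results for LDA itself treat special corpora, and mixing can be exponentially slow [10, 11]. A guarantee covering every corpus is therefore naturally a comparison.

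*Parallel Glauber Dynamics.* Lee [12] proves that resampling a random block gives a speedup proportional to its size, up to a constant. The block must still be sampled, which has been done for high-temperature spin systems [12, 13]. Feng, Hayes and Yin [14] and Liu and Yin [15] simulate single-site chains in parallel when the total influence between sites is bounded, and Miao and Yin [16] treat matchings. Bounded influence fails for LDA: entering an empty topic can change the conditional of any other occurrence of the same word by a constant.

We borrow several ideas. The urn is that of Blackwell and MacQueen [17], and we use its links as auxiliary variables in the manner of Edwards and Sokal [18]. Comparison by flows is classical [19]. The sparse proposals follow [3, 5], and the fixed-point iteration in Appendix B follows [15].

## 3 The Algorithm

Our benchmark is the collapsed sampler with random scan.

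**Algorithm 3.1 (Fully Collapsed Gibbs Sampler, FC).** *Repeatedly choose $i$ uniformly and sample $z_i$ from*
$$p_i(k)\propto\frac{(\alpha_k+m^{-i}_{d(i),k})(\beta_{v(i)}+n^{-i}_{k,v(i)})}{\beta_\bullet+n_k^{-i}}.\tag{1}$$

### 3.1 Notation

A *cell* $c$ is either a document-topic pair $(d,k)$, with prior weight $b_c=\alpha_k$, or a topic-word pair $(k,v)$, with $b_c=\beta_v$. Token $i$ with topic $k$ occupies one cell of each kind, and $\mathcal C(i,k)$ denotes this pair of cells. Let $n_c$ be the number of tokens in $c$. With $(b)_n=b(b+1)\cdots(b+n-1)$,
$$\pi(z)\propto\prod_c(b_c)_{n_c}\Big/\prod_k(\beta_\bullet)_{n_k}.\tag{2}$$
When the token $i$ is understood, write $A_c=b_c+n_c^{-i}$ and $A_k=\beta_\bullet+n_k^{-i}$. The letter $C$ denotes absolute constants. We assume the following throughout.

**Assumption 3.2.** $\beta_\bullet\ge\max\{1,\alpha_1,\dots,\alpha_K\}$.

Individual weights may be arbitrarily small. The priors and corpora tabulated in [3] give $\alpha_k=0.1$ and $\beta_\bullet\ge275$.

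Inner products and norms are those of $L^2(\pi)$. Define
$$P_ih=\mathbb E[h\mid z_{-i}],\qquad L=\sum_i(I-P_i),\qquad \mathcal E(h)=\langle h,Lh\rangle.$$
Consider a reversible kernel $Q$ for which $s$ iterations count as one sweep. For FC, $s=N$ and $s(I-Q)=L$. Start the chain from $\pi$, and let $\tau$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $sT$. With $\bar f=f-\mathbb Ef$, the *autocovariance at a scale of $T$ sweeps* is
$$\rho_T(f)=\operatorname{Cov}\big(f(z^{(0)}),f(z^{(\tau)})\big)=\big\langle\bar f,[I+sT(I-Q)]^{-1}\bar f\big\rangle.\tag{3}$$
The *relaxation time* $t_{\rm rel}$, in sweeps, is the reciprocal of the spectral gap of $s(I-Q)$.

**Lemma 3.3 (Monte Carlo Error).** *If $Q$ is positive semidefinite, the variance of the average of $f$ over $n=sT$ stationary iterations lies between $\rho_T(f)$ and $3\rho_T(f)$.*

*Proof.* It suffices to treat a centered unit eigenfunction with eigenvalue $1-x$, where $0<x\le1$. The variance is $\mathbf 1^\top R\mathbf 1/n^2$, with $R_{jl}=(1-x)^{|j-l|}$. This is at most $\min\{1,2/(nx)\}\le3/(1+nx)$. By Cauchy-Schwarz it is at least the reciprocal of $\mathbf 1^\top R^{-1}\mathbf 1=1+(n-1)x/(2-x)\le1+nx$. ∎

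### 3.2 Intuition

Freeze most tokens and call the others active. Suppose that a cell has $a$ active tokens, and that its prior weight plus its frozen count is $F$. The active tokens contribute $(F)_a$ to (2), whereas independent updates from stale counts treat this factor as $F^a$.

The ratio $F^a/(F)_a$ is the probability that, in $a$ draws from a Pólya urn of initial mass $F$, no draw copies an earlier one. We therefore run the urn and hold back each token that copies or is copied. For the other tokens, the stale cell counts become exactly correct. What remains is the interaction through the $K$ topic totals, which an acceptance step handles.

**Algorithm 3.4 (Linked Urn Sampler, LU).** *Fix $\varepsilon\le1/32$ with $1/\varepsilon$ a positive integer. Repeat:*

1. *Put each token in the active set $S$ independently with probability $\varepsilon$. Let $F_c$ be $b_c$ plus the number of frozen tokens in cell $c$. Let $F_k$ be $\beta_\bullet$ plus the number of frozen tokens in topic $k$.*
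2. *In each cell, list the active tokens by index. Independently, the $r$-th links to each particular earlier one with probability $1/(F_c+r-1)$, and otherwise is a root. An active token is* free *if it is an endpoint of no link in either of its cells.*
3. *Each free token $i$ makes attempts at the times of an independent rate-one Poisson process on $[0,\varepsilon]$. Each attempt independently receives a uniform $U\in[0,1]$ and a proposed topic drawn from*
$$q_i(k)=\frac{1}{Z_i^F\,F_k}\prod_{c\in\mathcal C(i,k)}F_c,$$
*where $Z_i^F$ is the normalizing constant.*
4. *In time order, accept an attempt proposing $k$ if $U\le F_k/(\beta_\bullet+n_k)$, where $n_k$ is the current topic total.*

In $s=\varepsilon^{-2}$ iterations, each token makes at most one attempt on average, so we count this as a sweep. Step 4 is written sequentially, but Section 3.5 computes its outcome in parallel.

### 3.3 Convergence

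**Theorem 3.5 (Exactness).** *The kernel $Q$ of Algorithm 3.4 is ergodic, positive semidefinite, and reversible with respect to $\pi$.*

*Proof.* Let $Y$ record $S$, the document links, the word links, and the topics of all tokens that are not free. It determines the free set and all $F_c,F_k$. If cell $c$ has $a_c$ active tokens and $o_c$ roots, then for any $z$ agreeing with $Y$,
$$\mathbb P(Y\mid z)=\mathbb P(S)\prod_c F_c^{\,o_c}/(F_c)_{a_c}.\tag{4}$$
We have $(b_c)_{n_c}=(b_c)_{n_c-a_c}(F_c)_{a_c}$, and $Y$ determines $n_c-a_c$. Each free token is a root in both its cells, and $Y$ determines the cells of all other roots. Multiplying (2) by (4) gives
$$\mathbb P(z\mid Y)\propto\prod_{i\text{ free}}\ \prod_{c\in\mathcal C(i,z_i)}F_c\Big/\prod_k(\beta_\bullet)_{n_k}.\tag{5}$$

Steps 3 and 4 move a free token $i$ to $k\ne z_i$ at rate
$$r_i(k)=q_i(k)F_k/A_k.\tag{6}$$
Extend (6) to $k=z_i$. It does not depend on $z_i$, and it is proportional to the conditional of $z_i$ under (5). Its sum $|r_i|$ over $k$ is at most one, since $F_k\le A_k$. These steps therefore run, for time $\varepsilon$, the chain with generator $-B$, where
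$$B=\sum_{i\text{ free}}|r_i|\,\big(I-\mathbb E[\,\cdot\mid z_{-i},Y]\big).\tag{7}$$
This operator is self-adjoint and nonnegative under the joint law of $(z,Y)$. Hence $Qh=\mathbb E[e^{-\varepsilon B}h\mid z]$ is self-adjoint and positive semidefinite. Staying put and every single-token change have positive probability, which gives ergodicity. ∎

Let $\kappa=\min\{1,\alpha_{\min}\}\cdot\min\{1,\beta_{\min}\}$. The next theorem is the central result of the paper.

**Theorem 3.6 (Efficiency).** *For every corpus, every $T>0$ and every $f$, we have $\rho^{\rm FC}_T(f)\le\rho^{\rm LU}_T(f)$. Conversely:*

*(a) If $0\le f\le1$, then*
$$\rho_T^{\rm LU}(f)\le(1+C\varepsilon)\,\rho_T^{\rm FC}(f)+\frac{\varepsilon^2\operatorname{Var}f}{T}+CTN^3e^{-1/(4\varepsilon^2)}.$$

*(b) If $\varepsilon\le\kappa/32$, then for every $f$,*
$$\rho_T^{\rm LU}(f)\le(1+C\varepsilon/\kappa)\,\rho_T^{\rm FC}(f)+\frac{\varepsilon^2\operatorname{Var}f}{T}.$$

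The term $\varepsilon^2\operatorname{Var}f/T$ is the error we would have if every iteration gave an independent sample. The last term in (a) is at most $C\delta$ once $\varepsilon^{-2}\ge4\log(TN^3/\delta)$, whatever the value of $\kappa$.

The proof transfers a flow from the collapsed chain to the augmented one. A *move* $e=(i,k')$ at $z$, with $k'\ne z_i$, leads to a state $z^e$ and has rate $p_e=p_i(k')$. For a function $u$, put
$$J_e=p_e\,[u(z)-u(z^e)],\qquad\Gamma=\sum_eJ_e^2/p_e.$$
Then $Lu=\sum_eJ_e$ and $\mathbb E\Gamma=2\mathcal E(u)$.

Consider any kernel that draws an auxiliary variable $Y$ given $z$, and then runs for time $t$ a chain with move rates $r_e(z,Y)$ that is reversible for $z\mid Y$. Call weights $W_e(z,Y)\ge0$ *admissible* if they vanish where $r_e=0$, and $W_e\,\mathbb P(dY\mid z)$ is a probability measure that is the same for $e$ and for its reverse move. Define
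$$G=\sum_eJ_eW_e,\qquad R=\frac12\,\mathbb E\sum_e\frac{J_e^2W_e^2}{r_e},\qquad\mathcal D(u)=R+t\,\mathbb E\operatorname{Var}(G\mid z),$$
with $0/0=0$.

**Lemma 3.7 (Comparison).** *Let $u=(I+TL)^{-1}\bar f$, so that $\rho_T^{\rm FC}(f)=\|u\|^2+T\mathcal E(u)$. For any such kernel $Q$ and any admissible weights,*
$$\rho_T(f)\le\|u\|^2+\frac{T\,\mathcal D(u)}{st}+\frac{\operatorname{Var}f}{sT}.$$

*Proof.* Let $-B$ be the generator given $Y$. Reversing a move changes the sign of $\pi(z)J_e$. Hence, for any function $g(z,Y)$, admissibility and Cauchy-Schwarz give
$$\mathbb E[Gg]=\frac12\,\mathbb E\sum_eJ_eW_e\,[g(z,Y)-g(z^e,Y)]\le\sqrt{R\;\mathbb E[gBg]}.$$

Given $h(z)$, take $g=(I+tB)^{-1}h$. Since $x/(1+x)\le1-e^{-x}$ for $x\ge0$,
$$\mathbb E(h-g)^2+t\,\mathbb E[gBg]=\mathbb E\big[h\,tB(I+tB)^{-1}h\big]\le\langle h,(I-Q)h\rangle.$$
Also $\mathbb E[G\mid z]=Lu$. Thus
$$\langle Lu,h\rangle=\mathbb E[G(h-g)]+\mathbb E[Gg]\le\sqrt{\mathbb EG^2+R/t}\;\sqrt{\langle h,(I-Q)h\rangle},$$
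and $\mathbb EG^2+R/t=\|Lu\|^2+\mathcal D(u)/t$.

Substitute $\bar f=u+TLu$ into the variational form of (3):
$$\rho_T(f)=\sup_h\big\{2\langle\bar f,h\rangle-\|h\|^2-sT\langle h,(I-Q)h\rangle\big\}\le\|u\|^2+\frac Ts\Big(\|Lu\|^2+\frac{\mathcal D(u)}t\Big).$$
Finally, $\|TLu\|^2\le\operatorname{Var}f$. ∎

We also need to measure how quickly tokens enter cells. For a cell $c$ of topic $k$, let
$$\lambda_c=\sum_{i:\ c\in\mathcal C(i,k),\ z_i\ne k}p_i(k),\qquad\Lambda(z)=\max_c\frac{\lambda_c}{\max\{1,n_c\}}\le N.$$

*Proof of Theorem 3.6.* By (7) and the independence of $S$ and $z$,
$$\langle h,(I-Q)h\rangle\le\varepsilon\sum_i\mathbb E\big[\mathbf 1_{i\in S}\operatorname{Var}(h\mid z_{-i},Y)\big]\le\varepsilon\sum_i\mathbb E\big[\mathbf 1_{i\in S}(h-P_ih)^2\big]=\varepsilon^2\mathcal E(h).$$
Thus $\varepsilon^{-2}(I-Q)\preceq L$, which gives the lower bound.

For the upper bounds, apply Lemma 3.7 with $t=\varepsilon$ and $s=\varepsilon^{-2}$, so that $1/(st)=\varepsilon$. Appendix A constructs two sets of admissible weights. When $\varepsilon\le\kappa/32$, those of Lemma A.2 satisfy $\varepsilon\mathcal D(u)\le(1+C\varepsilon/\kappa)\mathcal E(u)$, proving (b).

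Those of Lemma A.3 satisfy
$$\varepsilon\mathcal D(u)\le(1+C\varepsilon)\mathcal E(u)+C\varepsilon^3\,\mathbb E[\Lambda\Gamma].$$
The operator $(I+TL)^{-1}$ is a Markov kernel. If $0\le f\le1$, it follows that $|u(z)-u(z^e)|\le1$ and $\Gamma\le N$. The tail bound for $\Lambda$ in Lemma A.4 then gives, for $x\ge8$,
$$\mathbb E[\Lambda\Gamma]\le2x\,\mathcal E(u)+18N^3e^{-x/4}.\tag{8}$$
Taking $x=\varepsilon^{-2}$ proves (a). ∎

**Corollary 3.8 (Relaxation Time and Transition Operators).** *If $\varepsilon\le\kappa/32$, then*
$$t_{\rm rel}^{\rm FC}\le t_{\rm rel}^{\rm LU}\le(1+C\varepsilon/\kappa)\,t_{\rm rel}^{\rm FC},\qquad\sup_{T=1,2,\dots}\big\|Q^{T/\varepsilon^2}-e^{-TL}\big\|\le C\varepsilon/\kappa.$$

Here $e^{-TL}$ is the kernel of a Poisson number of collapsed updates with mean $TN$. The discrepancy thus accumulates neither over tokens nor over time.

*Proof.* Multiply the bounds of Theorem 3.6 by $T$, let $T\to\infty$, and maximize over $f$ of unit variance. The remaining term $\varepsilon^2$ is absorbed because $t_{\rm rel}^{\rm FC}\ge1$, as a test function of $z_1$ alone shows.

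The same bounds show that for $T\ge1$ the two inverse operators in (3) differ by at most $C\varepsilon/\kappa$ in norm. The function $x\mapsto e^{1-1/x}$ on $(0,1]$ extends to a smooth compactly supported function. It is therefore Lipschitz on self-adjoint operators, by Fourier inversion and $\|e^{\mathrm i\xi X}-e^{\mathrm i\xi X'}\|\le|\xi|\,\|X-X'\|$. With $n=T/\varepsilon^2$, this gives $\|e^{-n(I-Q)}-e^{-TL}\|\le C\varepsilon/\kappa$. Finally, $|e^{-nx}-(1-x)^n|\le1/n$ on $[0,1]$. ∎

**Corollary 3.9 (Warm Starts).** *Let the initial law satisfy $\mu\le M\pi$, let $0<\delta\le1/2$, and let $\varepsilon^{-2}\ge C\log(NMt_{\rm rel}^{\rm FC}/\delta)$. Then LU reaches $\chi^2$-distance $\delta$ from $\pi$ in $O(t_{\rm rel}^{\rm FC}\log(M/\delta))$ sweeps, regardless of $\kappa$.*

*Proof.* The density $h$ of the current law always lies in $[0,M]$. Since $(1-x)^{2n}\le1/(1+nx)$, we have $\operatorname{Var}(Q^{T/\varepsilon^2}h)\le\rho_T^{\rm LU}(h)$. Apply Theorem 3.6(a) to $h/M$ with $T=\lceil Ct_{\rm rel}^{\rm FC}\rceil$. For $C$ large, this bounds the new variance by $\frac12\operatorname{Var}h+\delta/4$. Iterate, starting from $\operatorname{Var}h\le M$. ∎

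### 3.4 Efficient sampling of the proposals

Write $m',n'$ for the frozen counts. For a token of type $v$ in document $d$,
$$q_i(k)\propto\beta_v\frac{\alpha_k}{F_k}+\beta_v\frac{m'_{d,k}}{F_k}+\frac{\alpha_kn'_{k,v}}{F_k}+\frac{m'_{d,k}\,n'_{k,v}}{F_k}.\tag{9}$$
The first three terms use one global table of cumulative sums, one sparse table per document, and one sparse table per word type. These have total size $O(N+K)$ and stay fixed during the iteration. For the last term, we traverse the shorter list of nonzero counts and look up its topics in the other list, as in [3].

### 3.5 Computational Complexity

We use a parallel random-access machine with unit-cost arithmetic, random draws and hash-table lookups. The notation $\widetilde O$ hides powers of $\log(N+K)$ only.

**Theorem 3.10 (Computational Complexity).** *From every state, an iteration of Algorithm 3.4 can be performed exactly with expected depth $\widetilde O(1)$ and expected work*
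$$O\Big[\varepsilon^2\sum_{i=1}^N\min\big\{K^{(m)}_{d(i)},K^{(n)}_{v(i)}\big\}\Big]+\widetilde O(N+K).$$

*Proof.* Steps 1 and 2 and the tables require sorting, prefix sums and independent draws. A token makes at most $\varepsilon^2$ attempts in expectation. By (9), each proposal costs $O(\min\{K^{(m)}_{d(i)},K^{(n)}_{v(i)}\}+\log K)$ work and logarithmic depth. All proposals can be drawn simultaneously. Lemma B.2 handles Step 4. ∎

A sweep therefore has doubly sparse work, plus an overhead of $\widetilde O((N+K)/\varepsilon^2)$, and depth $\widetilde O(\varepsilon^{-2})$. In Theorem 3.6(b), $\varepsilon^{-2}$ need not grow with $N$ or $T$. In Theorem 3.6(a), it need only be logarithmic in them.

## 4 Performance Results

We compare these guarantees with those of the partially collapsed sampler (PC) in its random-scan form. One sweep draws $\Phi$ given $z$. It then resamples each token at rate one, for unit time, with probabilities proportional to $\phi_{k,v(i)}(\alpha_k+m_{d(i),k}^{-i})$.

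**Theorem 4.1 (The Cost of Partial Collapsing).**

*(a) For every corpus, $0\le f\le1$, $T>0$ and $x\ge8$,*
$$\rho_T^{\rm PC}(f)\le\Big(1+\frac1{\beta_{\min}}\Big)\Big[(1+2x)\rho_T^{\rm FC}(f)+18TN^3e^{-x/4}\Big]+\frac{\operatorname{Var}f}T.$$

*(b) For every $N$ and every $\beta\in[1/N,1]$, there are a corpus with $\beta_v=\beta$ and an indicator $f$ such that, for all $T$,*
$$\rho_T^{\rm FC}(f)\le\frac1{4+2T},\qquad\rho_T^{\rm PC}(f)\ge\frac1{4+C\beta T}.$$

*Proof.* (a) Use Lemma 3.7 with $Y=\Phi$ and $s=t=1$. For a move of a token $i$ of type $v$ from $k$ to $k'$, put
$$\bar\phi_l=\frac{\beta_v+n_{l,v}^{-i}}{\beta_\bullet+n_l^{-i}},\qquad W_e=\frac{\phi_{k',v}}{\bar\phi_{k'}}.$$
Then $W_e\,\mathbb P(d\Phi\mid z)$ is the Dirichlet posterior with token $i$ counted in both $k$ and $k'$. The weights are therefore admissible.

Under that law, $\phi_{l,v}$ has mean at most $(1+1/\beta_v)\bar\phi_l$ for each $l$. Since
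$$r_e=\frac{p_eW_e}{\sum_lp_i(l)\,\phi_{l,v}/\bar\phi_l},$$
we obtain $R\le(1+1/\beta_{\min})\mathcal E(u)$.

Let $J_c$ be the sum of $J_e$ over moves entering the word cell $c$. The Dirichlet covariance formula and Cauchy-Schwarz give
$$\operatorname{Var}(G\mid z)\le\sum_{\text{word cells }c}\frac{J_c^2}{b_c+n_c}\le\Big(1+\frac1{\beta_{\min}}\Big)\Lambda\Gamma.$$
Now apply (8).

(b) Take $K=2$, $\alpha_1=\alpha_2=1$, and a vocabulary of $N$ words, each forming one single-token document. Let $f=\mathbf 1\{z_1=1\}$, which has variance $1/4$.

Encode topics by $\xi_i=\pm1$ and put $\Delta=2\beta_\bullet+N-1$. Equation (1) gives $L\xi_i=\xi_i+\Delta^{-1}\sum_{j\ne i}\xi_j$. All eigenvalues of $L$ on the span of the $\xi_i$ are thus at least $1-1/\Delta\ge1/2$. This proves the first bound.

Write $\phi_k=\phi_{k,v(1)}$ and $a_k=\beta_\bullet+n_k$. Given $z$ with $z_1=1$, the variables $\phi_1,\phi_2$ are independent Betas. Their first parameters are $1+\beta$ and $\beta$, and their parameter sums are $a_1\ge2$ and $a_2\ge1$. The probability that a sweep ends with $z_1=2$ is at most
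$$\mathbb E\frac{\phi_2}{\phi_1+\phi_2}\le\frac12\,\mathbb E\phi_1^{-1/2}\,\mathbb E\phi_2^{1/2}\le C\beta\sqrt{a_1/a_2},$$
by the Beta moment formula.

Moving token 1 to topic 2 multiplies $\pi$ by $(a_1-1)/a_2$. Hence $\mathbb E[f\,(a_1-1)/a_2]=1/2$, and so $\mathbb E[f\sqrt{a_1/a_2}]\le1$. It follows that $\langle f,(I-Q_{\rm PC})f\rangle\le C\beta$. Jensen's inequality, applied to the spectral measure in (3), proves the second bound. ∎

For $T\ge1/\beta$, partial collapsing thus loses a factor of order $1/\beta$ in this example, which can be as large as $N$. The example also applies to the fixed-order sampler of [4], because its documents have one token. Theorem 3.6(a) shows that the linked urn has no such loss.

## 5 Discussion

Linked Urn LDA obtains parallelism and double sparsity while keeping both the posterior and the statistical efficiency of collapsed sampling. Any spectral gap bound for the collapsed sampler now transfers to a doubly sparse parallel sampler. Theorem 3.6(b) is an inequality between operators, so it also applies to statistics supported on a single posterior mode, however little mass that mode has.

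The results have limits. The benchmark uses random scan, whereas software often uses a fixed order. Exactness and the cost bounds hold from every state, but the efficiency comparison is in $L^2(\pi)$. It does not assert equal burn-in from a deterministic start. The constants have not been optimized and we report no experiments, so a practical choice of $\varepsilon$ remains to be determined.

## Appendix A: Weights for the Linked Urn

Consider a move $e$ of token $i$ from $k$ to $k'$. Put $\mathcal C(e)=\mathcal C(i,k)\cup\mathcal C(i,k')$ and $\sigma_j=\mathbf 1_{j\in S}$. In quantities attached to $i$, compute the $F$'s as though $i$ were active. Define
$$\eta_i(l)=\prod_{c\in\mathcal C(i,l)}\frac{F_c}{A_c}\le1,\qquad\zeta_i=\sum_lp_i(l)\frac{A_l}{F_l}\ge1.$$

By (4), a forest of links in which $i$ is isolated has the probability of the same forest without $i$, multiplied by $F_c/(F_c+a_c-1)=F_c/A_c$. This has two consequences. Given $z$ and $S$, an active token $i$ is free with probability $\eta_i(z_i)$. Also, when $i$ is free, $\mathbb P(Y\mid z)/\eta_i(z_i)$ does not depend on $z_i$. Therefore
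$$W_e=\frac{\mathbf 1\{i\text{ free}\}\,\gamma_e}{\varepsilon\,\eta_i(k)}$$
is admissible whenever $\gamma_e\ge0$ has mean one given $z$ and depends only on $z_{-i}$, the unordered pair $\{k,k'\}$, and $(\sigma_j)_{j\ne i}$. Set
$$M_*=\max_{z,e}\mathbb E\Big[\frac{\gamma_e^2\,\zeta_i}{\eta_i(k)\eta_i(k')}\,\Big|\,z\Big],\qquad\bar G=\mathbb E[G\mid z,S]=\frac1\varepsilon\sum_{e=(i,k')}J_e\,\sigma_i\gamma_e.$$

**Lemma A.1 (Averaging over the Links).** *For these weights,*
$$\varepsilon\mathcal D(u)\le(1+6\varepsilon)M_*\,\mathcal E(u)+\varepsilon^2\,\mathbb E\operatorname{Var}(\bar G\mid z).$$

*Proof.* Let $Z_i$ normalize (1). Then $Z_i^F/Z_i=\sum_lp_i(l)\eta_i(l)A_l/F_l\le\zeta_i$. For free $i$, equation (6) gives $r_e\ge p_e\eta_i(k')/\zeta_i$. Hence $\mathbb E[W_e^2/r_e\mid z]\le M_*/(\varepsilon p_e)$, and $\varepsilon R\le M_*\mathcal E(u)$.

Now condition on $z$ and $S$. For active $i$, let $X_i=\mathbf 1\{i\text{ free}\}$ and $\eta_i=\eta_i(z_i)$. Two given active tokens in $c$ are both isolated there with probability $F_c^2/[(F_c+a_c-1)(F_c+a_c-2)]$. Different cells are independent, so for $i\ne j$,
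$$\eta_i\eta_j=\mathbb E[X_iX_j]\prod_{c\ni i,j}\Big(1-\frac1{F_c+a_c-1}\Big).$$
Since $\mathbb E[X_iX_j]\le\sqrt{\eta_i\eta_j}$,
$$0\le\operatorname{Cov}(X_i,X_j)\le\sqrt{\eta_i\eta_j}\sum_{c\ni i,j}\frac1{a_c-1}.$$
Each token occupies two cells. It follows that $\operatorname{Var}(\sum y_iX_i)\le3\sum y_i^2\eta_i$ for any numbers $y_i$.

Apply this with $y_i=\sum_{e\text{ at }i}J_e\gamma_e/(\varepsilon\eta_i)$. Use Cauchy-Schwarz with $\sum_{e\text{ at }i}p_e\le1$, and average over $S$. This gives
$$\mathbb E[\operatorname{Var}(G\mid z,S)\mid z]\le3M_*\Gamma/\varepsilon.$$
The law of total variance completes the proof. ∎

**Lemma A.2 (Constant Weights).** *If $\gamma_e=1$ and $\varepsilon\le\kappa/32$, then $\varepsilon\mathcal D(u)\le(1+C\varepsilon/\kappa)\mathcal E(u)$.*

*Proof.* The $\sigma_i$ are independent, so $\operatorname{Var}(\bar G\mid z)\le\Gamma/\varepsilon$. It remains to show that, given $z$, the product
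$$\Pi=\frac{A_l}{F_l}\prod_{c\in\mathcal C(e)}\frac{A_c}{F_c}$$
has mean at most $1+C\varepsilon/\kappa$ for every topic $l$.

Its five factors have the form $(b_g+n_g)/(b_g+X_g)$. Here $g$ is a group of $n_g$ tokens other than $i$, of which $X_g\sim\operatorname{Bin}(n_g,1-\varepsilon)$ are frozen. Since $1-1/\Pi\le\sum_{g\ne\emptyset}(n_g-X_g)/n_g$,
$$\mathbb E\Pi\le1+5\varepsilon\max_{j\ne i}\mathbb E[\Pi\mid j\in S].\tag{10}$$

Let $H=\prod_g(n_g+1)/(X_g+1)$. A binomial sum gives
$$\mathbb E\frac1{(X_g+1)_5}\le\frac1{(1-\varepsilon)^5(n_g+1)_5}.$$
As $(X_g+1)_5\le120(X_g+1)^5$, Hölder's inequality yields $\mathbb EH\le C$. Forcing a set $I$ of tokens to be active multiplies $H$ by at most $(1+|I|)^5\le32^{|I|}$. Thus
$$\mathbb E[H\mid I\subseteq S]\le C\,32^{|I|}.$$

Each factor of $\Pi$ is at most twice the corresponding factor of $H$, except that a nonempty cell group with $X_g=0$ may cost a further $1/\min\{1,b_g\}$. The topic factor has no such exception, because $\beta_\bullet\ge1$.

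At least one of the topics $k,k'$ differs from $z_j$, say $k'$. Bound the extra factors for $k$ by $1/\kappa$. Then
$$\Pi\le\frac{32H}\kappa\Big(1+\frac1\kappa\sum_g\mathbf 1\{g\subseteq S\}\Big),$$
where the sum runs over the at most two nonempty cell groups of $k'$. Neither contains $j$, so
$$\mathbb E[\Pi\mid j\in S]\le\frac C\kappa\Big(1+\frac1\kappa\sum_g(32\varepsilon)^{n_g}\Big)\le\frac{3C}\kappa.$$
Substitute into (10) and apply Lemma A.1. ∎

The dependence on $\kappa$ comes from cells in which every token is active. The next choice gives those outcomes little weight.

**Lemma A.3 (Tilted Weights).** *If $\gamma_e=\eta_i(k)\eta_i(k')/\mathbb E[\eta_i(k)\eta_i(k')\mid z]$, then*
$$\varepsilon\mathcal D(u)\le(1+C\varepsilon)\mathcal E(u)+C\varepsilon^3\,\mathbb E[\Lambda\Gamma].$$

*Proof.* Condition on $z$. Each of the four ratios $F_c/A_c$ lies in $[0,1]$ and has mean at least $1-\varepsilon$. The denominator of $\gamma_e$ is therefore at least $1-4\varepsilon\ge1/2$.

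For $X\sim\operatorname{Bin}(n,1-\varepsilon)$, the assumption $\beta_\bullet\ge1$ gives
$$\mathbb E\frac{\beta_\bullet+n}{\beta_\bullet+X}\le\mathbb E\frac{1+n}{1+X}\le\frac1{1-\varepsilon}.$$
Hence $M_*\le(1-\varepsilon)^{-1}(1-4\varepsilon)^{-2}\le1+C\varepsilon$.

Let $\Delta_j$ denote the change on switching $\sigma_j$ from 0 to 1. The Efron-Stein inequality [20] gives $\operatorname{Var}\bar G\le\varepsilon\sum_j\mathbb E(\Delta_j\bar G)^2$. If $j\ne i$ occupies $c$, then $A_c\ge n_c/2$. Consequently
$$|\Delta_j\gamma_e|\le4\sum_{c\in\mathcal C(e)\cap\mathcal C(j,z_j)}\frac1{n_c}.$$
Put $\Psi_c=\varepsilon^{-1}\sum_{e=(i,k'):\,c\in\mathcal C(e)}|J_e|\sigma_i$. Then
$$|\Delta_j\bar G|\le\frac2\varepsilon\sum_{e\text{ at }j}|J_e|+4\sum_{c\in\mathcal C(j,z_j)}\frac{\Psi_c}{n_c}.$$
Squaring and summing over $j$,
$$\sum_j(\Delta_j\bar G)^2\le\frac{8\Gamma}{\varepsilon^2}+64\sum_{c:\,n_c\ge1}\frac{\Psi_c^2}{n_c}.$$

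Let $\Gamma_c=\sum_{e:\,c\in\mathcal C(e)}J_e^2/p_e$, so that $\sum_c\Gamma_c=4\Gamma$. Moves that leave or enter $c$ have total rate at most $n_c+\lambda_c$. Cauchy-Schwarz thus gives $(\mathbb E\Psi_c)^2\le(n_c+\lambda_c)\Gamma_c$, and independence gives $\operatorname{Var}\Psi_c\le\Gamma_c/\varepsilon$. Therefore
$$\operatorname{Var}(\bar G\mid z)\le\big[8/\varepsilon+256\,\varepsilon\,(1+\Lambda+1/\varepsilon)\big]\Gamma.$$
Apply Lemma A.1. ∎

**Lemma A.4 (Rapidly Filling Cells Are Rare).** *For $x\ge8$, $\ \pi(\Lambda>x)\le18Ne^{-x/4}$.*

*Proof.* Fix a cell $c$ of topic $k$. Let $I$ be the tokens of its document or word type, according to its kind. We first show that moving $j\in I$ into $k$ cannot decrease $p_i(k)$ for any other $i\in I$.

For any topic $l$, the weight in (1) is $A_{c'}/A_l$ times one other factor, where $c'\in\mathcal C(i,l)$ has the same kind as $c$. By Assumption 3.2, this ratio is at most one. Adding $j$ to $l$ adds one to its numerator and denominator, and does not decrease the other factor. So moving $j$ into $k$ weakly raises the weight of $k$, and weakly lowers that of its former topic.

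Let $m=\lfloor x/4\rfloor-1\ge1$. Consider paths that start in a state with $n_c=n$ and move $m$ distinct tokens into $c$, one at a time. Weight each path by $\pi$ of its initial state times the product of its move probabilities. By monotonicity and $p_i(k)\le1$, the paths from a state $z$ with $\lambda_c\ge m$ have total weight at least $\pi(z)(\lambda_c-m)^m$.

Detailed balance lets us compute the same weights backwards. Each final state offers $(n+1)_m$ ordered choices of tokens to remove. For each choice, the reverse probabilities sum to at most one. Hence
$$\mathbb E\big[\mathbf 1\{n_c=n\}(\lambda_c-m)_+^m\big]\le(n+1)_m\,\pi(n_c=n+m).$$

Write $\bar n=\max\{1,n\}$. We have $(n+1)_m\le[\bar n(m+1)]^m$, while $\lambda_c>x\bar n$ implies $\lambda_c-m\ge3\bar n(m+1)$. Thus
$$\pi(n_c=n,\ \lambda_c>x\bar n)\le3^{-m}\pi(n_c=n+m).$$
Sum over $n$ and $c$. At most $2N$ cells are nonempty, so $\pi(\Lambda>x)\le2N\,3^{-m}\le18Ne^{-x/4}$. ∎

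## Appendix B: Resolving the Attempts in Parallel

Condition on $z$ and $Y$. Topic $k$ is proposed at the constant rate $\omega_k=\sum_{i\text{ free}}q_i(k)$, and $\sum_k\omega_k\le N$. Let $a_k(t)$ be the number of active tokens in $k$ just before time $t$. An attempt at time $t$ proposing $k$ is accepted when $U\le F_k/(F_k+a_k(t))$.

This rule is sensitive to earlier decisions when $\omega_k$ is large and $a_k$ is small. We show that this situation cannot last. Put $\ell_0=\lceil20\log N\rceil$, and for integers $\ell\ge\ell_0$ define
$$t_{k,\ell}=\frac{3\ell(F_k+\ell)}{\omega_kF_k},\qquad\underline a_k(t)=\tfrac12\max\{\ell\ge\ell_0:t_{k,\ell}\le t\},$$
where the maximum of the empty set is zero.

**Lemma B.1 (Lower Envelope).** *With probability $1-O(N^{-4})$, we have $a_k(t)\ge\underline a_k(t)$ for all $k$ and all $t\le\varepsilon$.*

*Proof.* Fix $k,\ell$ with $t_{k,\ell}\le\varepsilon$. Count the tokens that make exactly one attempt, where that attempt precedes $t_{k,\ell}$, proposes $k$, and has $U\le F_k/(F_k+\ell)$. This count is a sum of independent indicators with mean $3\ell e^{-\varepsilon}\ge2\ell$. By Chernoff's bound, it is at least $\ell$ except with probability $e^{-\ell/4}$.

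In that case, topic $k$ contains at least $\ell$ active tokens at some time before $t_{k,\ell}$. Otherwise all the counted attempts would be accepted and their tokens would stay, a contradiction.

At the first time that topic $k$ contains at least $\ell$ active tokens, select $\ell$ of them. Each independently makes no further attempt with probability at least $e^{-\varepsilon}>0.96$. By Hoeffding's bound, at least $\ell/2$ stay, except with probability $e^{-\ell/4}$.

The condition $t_{k,\ell}\le\varepsilon$ forces $\omega_k>1$, so at most $N$ topics are involved. The total failure probability is at most $2N\sum_{\ell\ge\ell_0}e^{-\ell/4}=O(N^{-4})$. ∎

**Lemma B.2 (Parallel Acceptance).** *The exact outcome of Step 4 can be computed with expected work $\widetilde O(N+K)$ and expected depth $\widetilde O(1)$.*

*Proof.* The *clipped rule* replaces $a_k(t)$ in the acceptance test by $\max\{a_k(t),\underline a_k(t)\}$. In round 0, reject every attempt. In round $r+1$, decide all attempts simultaneously by the clipped rule, using the counts implied by the decisions of round $r$. The times, proposals and uniforms are the same in every round. A round takes $\widetilde O(1)$ depth: scan each token's decisions, sort the resulting arrivals and departures by topic and time, and take prefix sums.

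The clipped acceptance probability is Lipschitz in the count, with constant $F_k/(F_k+\underline a_k(t))^2$. We claim that
$$\frac{\omega_kF_k}{(F_k+\underline a_k(t))^2}\le\vartheta(t):=\min\{N,\ 6\ell_0^2/t\}.$$
The bound $N$ follows from $F_k\ge1$. If $\underline a_k(t)=0$, then $t<t_{k,\ell_0}$ gives the other bound. If $\underline a_k(t)=\ell/2>0$, then $t<t_{k,\ell+1}$ and $F_k+\ell/2\ge(F_k+\ell+1)/2$ give the stronger bound $12/t$. Note that $\int_0^\varepsilon\vartheta=O(\log^3N)$.

Let $D_r(t)$ count the attempts before time $t$ on which rounds $r$ and $r+1$ disagree. Their count vectors at time $t$ differ by at most $2D_r(t)$ in $\ell^1$. These vectors depend only on earlier attempts. The compensation formula for Poisson processes therefore gives
$$\mathbb ED_{r+1}(t)\le2\int_0^t\vartheta(t')\,\mathbb ED_r(t')\,dt'.$$
Since $\mathbb ED_0\le N$, induction yields
$$\mathbb ED_r(\varepsilon)\le\frac N{r!}\Big(2\int_0^\varepsilon\vartheta\Big)^r.$$
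This is at most $N^{-4}$ for some $r=O(\log^3N)$.

Each of the clipped and original rules has a unique consistent set of decisions, by induction on time. If $D_r(\varepsilon)=0$, we have found that of the clipped rule. On the event of Lemma B.1, the true decisions also satisfy the clipped rule, so the two sets agree.

Finish by checking the decisions against the original rule in one more round. If the check fails, process the same attempts sequentially. The output is then always exact. Failure has probability $O(N^{-4})$, and the number of attempts has second moment $O(N^2)$. By Cauchy-Schwarz, the expected cost of the sequential pass is $O(1)$. ∎
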